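# Counting the False Sources of the Toeplitz-Whitened Tyler Estimator in Impulsive Elliptical Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sources in correlated Complex Elliptically Symmetric (CES) noise can be counted by whitening the data with the Toeplitzified Sample Covariance Matrix and thresholding the eigenvalues of a robust scatter estimator. This paper determines how many sources are reported when there are none. We treat Tyler's estimator for $N$ samples of size $m$, with $\lim m/N\in(0,1)$ and summable correlations having a positive spectral density. Let $q$ be the sum of the squared textures divided by the square of their sum, and let $v=2q/3+b$, where $b$ measures the bias of the Toeplitz estimate. If $q\to0$, the edge of the spectrum moves by an explicit multiple of $v$. If also $v\ge N^{-2/3+\delta}$ for some $\delta>0$, an explicit constant times $Nv^{3/2}$ eigenvalues cross the Marchenko-Pastur edge. If $q$ is bounded below, a positive fraction cross it. For i.i.d. textures, we give a necessary and sufficient condition for the usual Tracy-Widom limit. It combines a third-moment tail condition on the noise amplitude with a decay condition on the correlations.**

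## I. INTRODUCTION

In large dimension, the number of sources is often estimated by counting the eigenvalues that exceed the edge of the noise spectrum. For white Gaussian noise, the Tracy-Widom law [1], [2] then gives the false alarm rate [3]. For correlated and impulsive noise, Terreaux, Ovarlez and Pascal [4] proposed a two-step method built on the work of Vinogradova, Couillet and Hachem [5]. The data are whitened by a Toeplitz version of their own Sample Covariance Matrix (SCM), and an M-estimator is computed from the result.

The available guarantees are consistency results in spectral norm [4]–[8]. The most recent one [7] assumes a texture tail index larger than 2. Such results justify a threshold placed at a fixed distance above the edge. They do not count the eigenvalues above the edge itself, which is the threshold used with Tyler's estimator. Tracy-Widom limits are known for the SCM of elliptical data [9], and a sharp fourth-moment tail condition is known for independent entries [10]. Neither setting includes a whitening matrix learned from the data.

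The method of [4] has a particular feature: only its second step is robust. Tyler's estimator ignores the textures, but the whitening matrix does not. This article asks how many false sources the textures create through this indirect path. We use Tyler's weight $u(x)=1/x$. It is the case $\nu=0$ of the weight $(1+\nu)/(\nu+x)$ of [4], and it is the weight applied to hyperspectral images in [6].

The answer, for noise-only data under Assumptions 1–3 below, is governed by the number $v$ of the abstract. Section II identifies $v$ as the asymptotic variance of the whitening error. It then finds the shift of the edge when $q\to0$ and shows that the number of false sources is of order $m$ when $q$ is bounded below. Section III treats i.i.d. textures. The critical tail index turns out to be $3/2$, so a noise with finite covariance can produce a polynomially growing number of false sources.

If the whitening matrix were independent of the data, the shift could be predicted from El Karoui's edge formula [11]. The difficulty is that both steps use the same samples, while the whitening error is much larger than the shift it causes. We overcome it by resampling a few eigenvectors at a time.

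*Notation:* For an $m\times m$ matrix, $M^H$ is the Hermitian transpose, $\langle M\rangle=\mathrm{tr}M/m$ and $M^\circ=M-\langle M\rangle I$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Scalars are identified with multiples of $I$. The letter $\kappa$ denotes varying constants, and "w.h.p." means with probability tending to one. The norms $\|M\|_r=(\mathbb E\langle|M|^r\rangle)^{1/r}$ satisfy Hölder's inequality. We write $M\lesssim\xi$ if $\|M\|_r\le\kappa_r\xi$ for every $r\ge1$. Since $\mathbb E\|M\|^r\le m\|M\|_r^r$, this implies $\|M\|\lesssim m^\varepsilon\xi$ for every $\varepsilon>0$.

## II. THEORETICAL ASPECTS

### A. Model and Assumptions

The observations contain noise only:
$$y_i=\sqrt{\tau_i}\,C^{1/2}x_i,\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1.** The ratio $c=m/N$ has a limit in $(0,1)$ as $N\to\infty$.

**Assumption 2.** $C=(\rho_{i-j})$ is Hermitian Toeplitz, where $(\rho_k)$ is a fixed absolutely summable sequence and $f(\omega)=\sum_k\rho_ke^{-\mathrm ik\omega}>0$ for all $\omega$.

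**Assumption 3.** The $x_i$ are i.i.d. uniform on the unit sphere of $\mathbb C^m$. The textures $\tau_i>0$ are independent of them.

In this section the textures are deterministic and may depend on $N$ in any way.

Let $\mathcal T(M)_{ij}=m^{-1}\sum_{k-l=i-j}M_{kl}$. The whitening matrix of [4] is $\check C=\mathcal T(N^{-1}\sum_iy_iy_i^H)$. With $\check y_i=\check C^{-1/2}y_i$, Tyler's estimator is the almost surely unique positive definite solution [12], [13] of
$$\check\Sigma=\frac mN\sum_{i=1}^N\frac{\check y_i\check y_i^H}{\check y_i^H\check\Sigma^{-1}\check y_i},\qquad\langle\check\Sigma\rangle=1. \tag{2}$$
Its eigenvalues are $\ell_1\ge\dots\ge\ell_m$, and the order selected at threshold $t$ is $\hat p(t)=\#\{j:\ell_j>t\}$. Define
$$q=\frac{\sum_i\tau_i^2}{(\sum_i\tau_i)^2},\qquad b=\langle(C^{-1}\mathcal T(C))^2\rangle-\langle C^{-1}\mathcal T(C)\rangle^2,\qquad v=\frac23q+b, \tag{3}$$
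$$\lambda_+=(1+\sqrt c)^2,\quad\sigma_N=\frac{(1+\sqrt c)^{4/3}}{c^{1/6}N^{2/3}},\quad\theta=\frac{\lambda_+}{\sqrt c}\,v,\quad\eta=v+N^{-2/3}. \tag{4}$$
With $\chi=1+c^{-1/2}$, one has $\theta/\sigma_N=(\chi N)^{2/3}v$.

Write $x_i=g_i/\|g_i\|$, where $G=[g_1,\dots,g_N]$ is standard complex Gaussian. The Wishart matrix $S=GG^H/N$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and eigenvectors $u_j$. Put $P_n=\sum_{j\le n}u_ju_j^H$ and $n_S(t)=\#\{j:\lambda_j>t\}$. We use two known facts.

- **(W1)** [1], [2]: $(\lambda_1-\lambda_+)/\sigma_N$ converges in law to the Tracy-Widom distribution $\mathrm{TW}_2$.
- **(W2)** [14, Th. 3.3]: Let $\mu_c$ be the Marchenko-Pastur law, and define $\gamma_j$ by $\mu_c([\gamma_j,\lambda_+])=j/m$. For every $\varepsilon>0$, w.h.p. $\max_j|\lambda_j-\gamma_j|\le N^{-2/3+\varepsilon}$.

The density of $\mu_c$ gives, as $x\to0$,
$$m\,\mu_c([\lambda_+-x,\lambda_+])\sim\frac2{3\pi}\Big(\frac x{\sigma_N}\Big)^{3/2},\qquad s_+:=\int\frac{\mu_c(dy)}{\lambda_+-y}=\frac1{\sqrt c+c}. \tag{5}$$

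### B. Signal Whitening

We begin with an estimate for Haar matrices. It combines a classical comparison with Gaussian matrices (see [15]) and Chevet's inequality.

**Lemma 1** (Haar compressions)**.** *Let $U$ be a Haar unitary matrix, $R\ge0$ deterministic, and $P$ a deterministic projection of rank $n$. For deterministic, traceless and Hermitian $M$,*
$$\|R^{1/2}U^HMUR^{1/2}\|\lesssim(\langle M^2\rangle\|R\|\langle R\rangle)^{1/2}+\|M\|\langle R\rangle. \tag{6}$$
*For any deterministic $M$,*
$$\|MUP\|\lesssim\langle M^HM\rangle^{1/2}+\|M\|\sqrt{n/m}. \tag{7}$$
*If $M\lesssim\xi$ is random, Hermitian and independent of $U$, then*
$$PU^HM^\circ UP\lesssim\xi\sqrt{n/m}. \tag{8}$$

*Proof.* Let $W=U|W|$ be an $m\times m$ standard complex Gaussian matrix, so that $U$ and $|W|$ are independent. By Schur's lemma, the map $X\mapsto\mathbb E\,|W|X|W|$ multiplies traceless matrices by a scalar $\alpha$. Computing the trace of this map gives $(m^2-1)\alpha+m=\mathbb E(\mathrm{tr}|W|)^2$. Since $\mathbb E\,\mathrm{tr}|W|^2=m^2$ and $\mathbb E\,\mathrm{tr}|W|^4=2m^3$, Hölder's inequality bounds the right side below by $m^3/2$. Thus $\alpha\ge m/4$, and $\mathbb E[W^HMW\mid U]=\alpha U^HMU$.

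By Jensen's inequality, we may replace $\alpha U^HMU$ by
$$W^HMW-W'^HMW'=W_+^HMW_-+W_-^HMW_+ .$$
Here $W'$ is an independent copy of $W$, and $W_\pm=(W\pm W')/\sqrt2$ are independent. Chevet's inequality [16, Th. 8.7.1] and Gaussian concentration give $\|XWY\|\lesssim\|X\|\|Y\|_F+\|X\|_F\|Y\|$. Also $\|XWY\|_F\lesssim\|X\|_F\|Y\|_F$. Applying these bounds to $W_-$ and then to $W_+$ proves (6).

For (7), apply (6) to $(M^HM)^\circ$ and $R=P$. For (8), split $M$ spectrally at the level $|M|=\xi\sqrt{m/n}$. Apply (6) to the centered small part. The modulus of the large part is at most $M^2\sqrt{n/m}/\xi$. □

In particular, for a uniform unit vector $w$ and a deterministic Hermitian $M$,
$$w^HM^\circ w\lesssim\|M\|_F/m. \tag{9}$$

Let $e=e(\omega)=m^{-1/2}(e^{\mathrm ik\omega})_{k\le m}$ and $e'=e(\omega')$, and let $d\omega$ be normalized measure on the circle. Then $m\int ee^Hd\omega=I$. The Toeplitz matrix with symbol $d$ is $T_d=m\int d(\omega)ee^Hd\omega$. As in [5], $\mathcal T(M)$ has symbol $e^HMe$. Jensen's inequality, applied to each eigenvector of $T_d$, gives
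$$\langle\psi(T_d)\rangle\le\int\psi(d)\,d\omega\qquad\text{for convex }\psi. \tag{10}$$

Set $\mathcal L(M)=C^{-1/2}\mathcal T(C^{1/2}MC^{1/2})C^{-1/2}$. The map $\mathcal T$ is self-adjoint and contracts the spectral and Frobenius norms, and $\min f\le C\le\max f$. Hence $\mathcal L$ and its adjoint $\mathcal L^*$ are uniformly bounded for both norms.

With $\bar\tau_i=\tau_i/\sum_j\tau_j$, put $A=m\sum_i\bar\tau_ix_ix_i^H$. The matrix $K=\mathcal L(A)$ is proportional to $C^{-1/2}\check CC^{-1/2}$. We decompose it as
$$K=a+Z,\quad a=\langle K\rangle,\quad Z=\Delta+E,\quad\Delta=\mathcal L(I)^\circ,\quad E=\mathcal L(A-I)^\circ. \tag{11}$$
Here $\langle\Delta^2\rangle=b$ and $\|\Delta\|\le\kappa\sum_k\min(1,|k|/m)|\rho_k|\to0$.

**Lemma 2** (Size of the random error)**.** *(a) If a traceless Hermitian $M$ has a unitarily invariant law and $\|M\|_F\lesssim m\xi$, then $\mathcal L(M)\lesssim\xi$.*

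*(b) Uniformly in $j$, $\|(A-I)u_j\|\lesssim\sqrt{mq}$. Hence $\|A-I\|_F\lesssim m\sqrt q$, $\mathcal L(A-I)\lesssim\sqrt q$ and $E\lesssim\sqrt q$.*

*Proof.* (a) By (9), applied given the spectrum of $M$, we have $e^HC^{1/2}MC^{1/2}e\lesssim\xi$ uniformly in $\omega$. Use (10) with $\psi=|\cdot|^r$.

(b) Write $A=G\Gamma G^H$ with $\Gamma=\mathrm{diag}(m\bar\tau_i/\|g_i\|^2)$. The $j$-th right singular vector $w_j$ of $G$ is uniform up to a phase. Therefore
$$\|Au_j\|\le\|G\|^2\max_i\frac m{\|g_i\|^2}\Big(\sum_i\bar\tau_i^2|w_j(i)|^2\Big)^{1/2}\lesssim N\sqrt{q/N}.$$
Since $q\ge1/N$, the claim follows. □

**Theorem 1** (Variance of the whitening error)**.** *Under Assumptions 1–3, for arbitrary textures, $a\to1$ and $\langle Z^2\rangle/v\to1$ in probability.*

*Proof.* Let $E_0=\mathcal L(A-I)$. For deterministic Hermitian $M$, the variable $\langle ME_0\rangle=\sum_i\bar\tau_i\,x_i^H\mathcal L^*(M)^\circ x_i$ is centered, with variance at most $\kappa q\langle M^2\rangle/m$. Taking $M=I$ and $M=\Delta$ gives $a\to1$ and $\langle Z^2\rangle=b+\langle E_0^2\rangle+o_P(v)$.

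We first compute the mean of $\langle E_0^2\rangle$. The symbol $d(\omega)=e^HC^{1/2}(mx_1x_1^H-I)C^{1/2}e$ has covariance
$$\mathbb E\,d(\omega)d(\omega')=\frac{m|e^HCe'|^2-(e^HCe)(e'^HCe')}{m+1}=|e^HCe'|^2+O(1/m).$$
By independence of the samples,
$$q^{-1}\mathbb E\langle E_0^2\rangle=m\iint|e^HCe'|^2\,|e^HC^{-1}e'|^2\,d\omega\,d\omega'+O(1/m).$$
Uniformly in $\omega$, we have $\|Ce-f(\omega)e\|\le\sum_k|\rho_k|\min(1,|k|/m)^{1/2}\to0$, and so $\|C^{-1}e-e/f(\omega)\|\to0$. For any vector $w$, the function $\omega'\mapsto w^He'$ is bounded by $\|w\|$ and has norm $\|w\|$ in $L^2(m\,d\omega')$. Hence $(e^HCe')(e^HC^{-1}e')-(e^He')^2$ tends to zero in that space. The limit of $q^{-1}\mathbb E\langle E_0^2\rangle$ is therefore that of
$$m\int|e^He'|^4d\omega'=\frac1m\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)^2\longrightarrow\frac23 .$$

For concentration, condition on the spectrum of $A$. The derivative of $\langle E_0^2\rangle$ along the conjugation generated by a Hermitian $X$ is $2\mathrm i\langle X[A-I,\mathcal L^*(E_0)]\rangle$. The gradient thus has norm at most $4\|A-I\|_F\|\mathcal L^*(E_0)\|/m\lesssim qm^{1/4}$. The Poincaré inequality on the unitary group has constant $O(1/m)$ [17, Ch. 5], so the expected conditional variance is $O(q^2m^{-1/2})$.

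By Schur's lemma, the conditional mean is a deterministic multiple of
$$\|A-I\|_F^2=m^2q-m+m^2\sum_{i\ne j}\bar\tau_i\bar\tau_j|x_i^Hx_j|^2 .$$
The terms indexed by distinct unordered pairs are pairwise independent. This variable therefore has mean $(m^2-m)q$ and variance at most $2m^2q^2$. It follows that $\langle E_0^2\rangle/q\to2/3$ in probability. □

The next lemma shows that the whitening error behaves as if it were independent of the eigenvectors of $S$. The resampling in its proof is a block analogue of the partial randomness decomposition of Haar measure used in [18].

**Lemma 3** (Decoupling)**.** *The following bounds hold uniformly in $n$ and $j$.*

*(i) $P_nEP_n\lesssim\sqrt{qn/m}$.*

*(ii) For $k=1,2$, we have $u_j^H(Z^k)^\circ u_j\lesssim m^{-5/12}\sqrt\eta\le\kappa\eta^{9/8}$. For fixed $h>0$, we have $u_j^H((K+h)^{-1})^\circ u_j\lesssim m^{-5/12}$.*

*(iii) Suppose $q\to0$, and let $n_0=\lceil m\eta^{5/4}\rceil$. Let $\Phi=\sum_j\phi_ju_ju_j^H$, where the $\phi_j\in[0,1]$ depend only on the eigenvalues of $S$. Then*
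$$P_{n_0}Z\Phi ZP_{n_0}-\langle\Phi\rangle\langle Z^2\rangle P_{n_0}\lesssim\eta^{9/8}.$$

*Proof.* Give the $u_j$ independent uniform phases. Then $U=[u_1,\dots,u_m]$ is Haar and independent of $G_0=U^HG$. Write $\tilde M=U^HMU$. The matrices $\tilde\Phi$ and $A_0=\tilde A-I=G_0\Gamma G_0^H-I$ depend only on $G_0$.

Fix a coordinate projection $P$ of rank $n\le m/2$ and an independent Haar matrix $O_1$. Let $\Pi$ be the projection on the sum of the ranges of $P$ and $O_1P$. Choose a unitary $O$, depending only on $O_1$, such that $OP=O_1P$ and $O=I$ on $\ker\Pi$.

Replacing $U$ by $UO$ preserves the law of $(U,G_0)$. It therefore suffices to prove each bound for the resampled matrices, which we mark with a prime. They satisfy
$$\tilde K'=O^H(\tilde K+\Xi)O,\qquad\Xi=U^H\mathcal L\big(U(OA_0O^H-A_0)U^H\big)U .$$
The same identity holds for $\tilde Z'$ and $\tilde E'$, with $\Xi^\circ$ in place of $\Xi$.

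We have $\|OA_0O^H-A_0\|_F\le4\|A_0\Pi\|_F$, and Lemma 2(b) gives $\|A_0P\|_F^2\lesssim nmq$. The range of $\Pi-P$ is a uniform $n$-dimensional subspace of $\ker P$, independent of $A_0$. Summing over a uniform orthonormal basis of this subspace gives $\|A_0(\Pi-P)\|_F^2\lesssim nmq$ as well. By Lemma 2(a),
$$\Xi\lesssim\sqrt{qn/m}. \tag{12}$$

(i) For $n\le m/2$, combine (12) with (8), applied to $\tilde E$ and $O_1$. For $n>m/2$, use $E\lesssim\sqrt q$.

(ii) Let $P$ be the projection on coordinate $j$, and let $w$ be the $j$-th column of $O_1$. We must bound $w^H((\tilde Z+\Xi^\circ)^k)^\circ w$. Since $\|\Xi\|\lesssim m^\varepsilon\sqrt{q/m}$ and $\|Z\|\lesssim m^\varepsilon$, removing $\Xi^\circ$ costs $m^{2\varepsilon}\sqrt{q/m}$. Then apply (9), with $\|Z^k\|_F\lesssim m^\varepsilon\sqrt{m\eta}$. For $(K+h)^{-1}$, removing $\Xi$ costs at most $2\|\Xi\|/h^2$, because $\tilde K$ and $\tilde K+\Xi$ are both positive, and (9) applies again. The comparison with $\eta^{9/8}$ follows from $\eta\ge N^{-2/3}$.

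(iii) Let $P=\tilde P_{n_0}$, so that $\sqrt{n_0/m}$ is of order $\eta^{5/8}$. Put $M=\tilde\Delta+\tilde E\,\mathbb 1_{|\tilde E|\le1}$. Then $\|M\|\le2$, $\langle M^2\rangle^{1/2}\lesssim\sqrt\eta$ and $\tilde Z-M\lesssim q^2$. In particular $\langle M\rangle\lesssim q^2$. By (12), $\tilde Z'-O^HMO\lesssim\eta^{9/8}$. Conditioning on $M$, (6) and (7) give
$$\|MO_1P\|\lesssim\sqrt\eta,\qquad\|PMO_1P\|+\|PO_1^HMO_1P\|+\|PO_1P\|\lesssim\eta^{5/8}.$$
If $\|PO_1P\|\le1/2$, then $\Pi\le2(P+O_1PO_1^H)$. Otherwise $\|M\|\le4\|PO_1P\|$. In both cases $\|\Pi MO_1P\|$ is at most four times the sum above. Hence
$$O^HMOP-MO_1P=(O^H-I)\Pi MO_1P\lesssim\eta^{5/8}.$$
These estimates yield $P\tilde Z'\tilde\Phi\tilde Z'P-PO_1^HM\tilde\Phi MO_1P\lesssim\eta^{9/8}$.

By (6), the second matrix equals $\langle M\tilde\Phi M\rangle P$ up to an error $\lesssim\eta^{9/8}$. With the same error, we may replace $\langle M\tilde\Phi M\rangle$ by $\langle\tilde\Phi\tilde Z^2\rangle$, then by $\langle\Phi\rangle\langle Z^2\rangle$ using (ii), and finally by $\langle\Phi\rangle\langle Z'^2\rangle$ using (12). □

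### C. Signal Subspace Rank Estimation

We now describe Tyler's estimator under ideal whitening. The norm bound below and its method of proof are due to Zhang, Cheng and Singer [19] for real data. We include the complex case for completeness.

**Lemma 4** (Ideal whitening)**.** *With a suitable scale, Tyler's estimator of $x_1,\dots,x_N$ is $\hat\Sigma=S^{1/2}(I+F)S^{1/2}$. The matrix $F$ is traceless, unitarily invariant and independent of $S$, and $\|F\|\le N^{-2/5}$ w.h.p.*

*Proof.* Write $G=\sqrt N S^{1/2}V$. The matrix $V$ has uniformly distributed orthonormal rows and is independent of $S$. Up to scale, Tyler's estimator is affine equivariant and is unchanged when samples are rescaled. We may thus take for $I+F$ the estimator of the columns of $V$, with trace $m$. Only the norm bound remains to be proved.

For $t\in\mathbb R^N$, viewed also as a diagonal matrix, consider the projection $\Pi(t)=e^{t/2}V^H(Ve^tV^H)^{-1}Ve^{t/2}$. If all $\Pi_{ii}(t)$ equal $c$, then $Ve^tV^H$ solves Tyler's equation. We therefore look for a fixed point of $\Psi_i(t)=t_i+1-\Pi_{ii}(t)/c$ on the invariant hyperplane $\sum_it_i=0$. The Jacobian is
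$$\partial_j\Psi_i=\delta_{ij}(1-\Pi_{ii}/c)+|\Pi_{ij}|^2/c .$$
Subtracting $(1-c)/N$ from every entry does not change its action on the hyperplane.

At $t=0$, each $\Pi_{ii}$ is $\mathrm{Beta}(m,N-m)$, so $\|\Psi(0)\|_\infty\le N^{-1/2}\log N$ w.h.p. The rest of row $i$ of $\Pi(0)$ is $\sqrt{\Pi_{ii}(1-\Pi_{ii})}$ times a uniform unit vector. By Bernstein's inequality and a union bound, the absolute row sums of the modified Jacobian are uniformly
$$c+(1-c)\,\mathbb E|\xi-1|+o_P(1),$$
where $\xi$ is standard exponential and $\mathbb E|\xi-1|=2\exp(-1)<1$.

Since $\|\Pi(t)-\Pi(0)\|=O(\|t\|_\infty)$, these row sums change by $O(\|t\|_\infty)$ when $t$ is small. Hence, w.h.p., $\Psi$ is a contraction of the ball $\|t\|_\infty\le N^{-0.45}$ of the hyperplane into itself. Its fixed point gives $\|F\|=O(N^{-0.45})$. □

By equivariance,
$$\ell_1,\dots,\ell_m\ \text{ are the eigenvalues of }\ K^{-1}\hat\Sigma/\langle K^{-1}\hat\Sigma\rangle. \tag{13}$$

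**Theorem 2** (Shift of the edge)**.** *Under Assumptions 1–3, suppose $q\to0$. Fix $\varepsilon,L,D>0$. Then w.h.p., for all $t$ with $|t-\lambda_+|\le L\eta$,*
$$n_S(t-\theta+\varepsilon\eta)-m\eta^D\ \le\ \hat p(t)\ \le\ n_S(t-\theta-\varepsilon\eta)+m\eta^D. \tag{14}$$

*Proof.* Note that $\eta\to0$.

*Step 1: the normalization.* We claim that
$$\zeta:=a\langle K^{-1}\hat\Sigma\rangle=1+v+o_P(\eta). \tag{15}$$
Expand $aK^{-1}=I-Z/a+Z^2/a^2-Z^3K^{-1}/a^2$. We have $\langle S\rangle=1+O_P(1/N)$, and (9) gives $\langle FS\rangle=O_P(N^{-9/10})$. By Lemma 3(ii) and Theorem 1, $\langle ZS\rangle=o_P(\eta)$ and $\langle Z^2S\rangle=v+o_P(\eta)$. Replacing $S$ by $\hat\Sigma$ in these two terms costs $O_P(\sqrt\eta N^{-2/5})=o_P(\eta)$. It remains to show that $\langle|Z|^3K^{-1}\rangle=o_P(\eta)$.

The symbol $\varphi$ of $C^{1/2}KC^{1/2}$ satisfies, at each $\omega$,
$$\varphi\ge(\min f)\sum_i\bar\tau_i\xi_i\ge(\min f)\prod_i\xi_i^{\bar\tau_i},$$
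where the $\xi_i$ are independent copies of $m|x_1(1)|^2$. Their density is at most one, so $\mathbb E\xi_i^{-1/2}\le3$. For large $N$ we have $\bar\tau_i\le\sqrt q\le1/4$, and Jensen's inequality gives $\mathbb E\prod_i\xi_i^{-2\bar\tau_i}\le3^4$. By (10), $\langle K^{-2}\rangle=O_P(1)$.

The eigenvalues of $Z$ of modulus at most $\|\Delta\|+q^{1/4}$ contribute $o_P(1)\langle Z^2\rangle$ to $\langle|Z|^3K^{-1}\rangle$. By Weyl's inequalities, the others form a fraction at most $\langle E^{32}\rangle/q^8=O_P(q^8)$ of the spectrum. They contribute at most $\langle K^{-2}\rangle^{1/2}\langle Z^{12}\rangle^{1/4}O_P(q^2)$. This proves (15).

*Step 2: reduction to one off-diagonal block.* Put $z=t\zeta$, $B=\lambda_1+\eta-S$, $R=B^{-1}$ and $w=z-\lambda_1-\eta$. Uniformly in $t$, we have $w=O_P(\eta)$ and $z/a=\lambda_++o_P(1)$. By (13) and Sylvester's law of inertia, $\hat p(t)$ is the number of negative eigenvalues of
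$$\Omega=\frac zaK-\hat\Sigma=B+w+\frac zaZ-(\hat\Sigma-S). \tag{16}$$

Call a Hermitian matrix $M$ *negligible* if, for all $\varepsilon,D>0$, w.h.p. $M=M_1+M_2$ with $-\varepsilon B\le M_1\le\varepsilon B$ and $\operatorname{rank}M_2\le m\eta^D$. This holds if $\|R^{1/2}MR^{1/2}\|=o_P(1)$. It also holds if $R^{1/2}MR^{1/2}\lesssim\eta^\delta$ for some $\delta>0$, by Markov's inequality applied to the number of singular values above $\eta^{\delta/2}$.

Let $n_l=\min(2^ln_0,m)$, stopping at $m$. Let $Q_0=P_{n_0}$ and $Q_l=P_{n_l}-P_{n_{l-1}}$. By (W2), we may work on a high-probability event, depending only on the eigenvalues of $S$, on which $\|RQ_l\|\le\beta_l$, where
$$\beta_0=1/\eta,\qquad\beta_l=\kappa(m/n_l)^{2/3}\quad(l\ge1).$$
In particular $\langle R\rangle\le\sum_l\beta_ln_l/m\le\kappa$. Apply (6) to $F$ with weight $RS$, given $S$ and the spectrum of $F$. This gives $\|R^{1/2}(\hat\Sigma-S)R^{1/2}\|=O_P(N^{-2/5}\eta^{-1/2})=o_P(1)$, so $\hat\Sigma-S$ is negligible.

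Next let $Q=Q_{l_1}+\dots+Q_{l_2}$. Group the blocks $Q_kEQ_l$ of $QEQ$ according to $\max(k,l)$. Each group is a sum of two submatrices of $P_{n_l}EP_{n_l}$, so Lemma 3(i) gives $R^{1/2}QEQR^{1/2}\lesssim\delta(Q)$, where
$$\delta(Q)=\sqrt{\eta\beta_{l_1}}\sum_{l\le l_2}\sqrt{\beta_ln_l/m}\le\kappa\sqrt{\eta\beta_{l_1}}\,\big(\eta^{1/8}+(n_{l_2}/m)^{1/6}\big).$$
Also, (6) applied given the eigenvalues of $S$ yields $\|R^{1/2}Q\Delta QR^{1/2}\|\lesssim\delta(Q)+\|\Delta\|$.

Let $n_*$ be the first $n_l$ exceeding $m\eta^{1/10}$. For $Q=P_{n_*}$ we get $\delta(Q)\le\kappa\eta^{1/60}$. For $Q=I-P_{n_0}$ and for $Q=P_{n_*}-P_{n_0}$ we get $\delta(Q)\le\kappa\eta^{1/12}$. The three corresponding matrices $QZQ$ are thus negligible. Adding the first two and subtracting the third shows that $Z-X-X^H$ is negligible, where
$$X=(I-P_{n_*})ZP_{n_0}.$$

Apply Lemma 3(iii) to a multiple of $R(I-P_{n_*})$, whose norm is at most $\kappa\eta^{-1/15}$:
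$$X^HRX-\langle R(I-P_{n_*})\rangle\langle Z^2\rangle P_{n_0}\lesssim\eta^{127/120}.$$
By (W2) and (5), $\langle R(I-P_{n_*})\rangle=s_++o_P(1)$. With Theorem 1, we obtain for all $\varepsilon,D>0$, w.h.p.,
$$X^HRX=s_+v\,P_{n_0}+(\text{norm}\le\varepsilon\eta)+(\text{rank}\le m\eta^D). \tag{17}$$

*Step 3: counting.* Fix a small $\varepsilon>0$. Up to a perturbation of rank at most $m\eta^D$, Step 2 places $\Omega$ between the matrices
$$\Omega_\pm=(1\pm\varepsilon)B+w+\frac za(X+X^H).$$
This holds for all $t$ at once, because $t$ enters only through the scalars $z$ and $w$.

On the range of $I-P_{n_0}$ we have $B\ge\eta^{5/6}/\kappa\gg|w|$, so this diagonal block of $\Omega_\pm$ is positive definite. Hence $\Omega_\pm$ has as many negative eigenvalues as its Schur complement on the range of $P_{n_0}$, namely
$$(1\pm\varepsilon)B+w-(z/a)^2X^H\big((1\pm\varepsilon)B+w\big)^{-1}X .$$
The subtracted matrix lies between $(1-2\varepsilon)\lambda_+^2X^HRX$ and $(1+2\varepsilon)\lambda_+^2X^HRX$. By (17), $\hat p(t)$ is thus bounded on both sides, up to $2m\eta^D$, by the number of indices $j\le n_0$ satisfying an inequality of the form
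$$(1\pm\varepsilon)(\lambda_1+\eta-\lambda_j)+w-\lambda_+^2s_+v+O(\varepsilon\eta)<0 .$$
No $j>n_0$ satisfies it. Since $w=O_P(\eta)$, the inequality reads $\lambda_j>z-\lambda_+^2s_+v+\varepsilon\,O_P(\eta)$, with an $O_P$ bound independent of $\varepsilon$. Finally, (15) and (5) give
$$z-\lambda_+^2s_+v=t-\lambda_+(\lambda_+s_+-1)v+o_P(\eta)=t-\theta+o_P(\eta).$$
As $\varepsilon$ and $D$ are arbitrary, (14) follows. □

**Corollary 1** (Largest eigenvalue and false sources)**.** *Under Assumptions 1–3, suppose $q\to0$, and fix $\delta>0$.*

*(a) One has $\ell_1\ge\lambda_1+\theta-o_P(\eta)$. If $v\le N^{-\delta}$, then $\ell_1=\lambda_1+\theta+o_P(\eta)$.*

*(b) If $v\ge N^{-2/3+\delta}$ and $t=\lambda_++o(v)$, then*
$$\hat p(t)=(1+o_P(1))\,\frac{2}{3\pi}\Big(1+\frac1{\sqrt c}\Big)N\,v^{3/2}. \tag{18}$$

*Proof.* (a) Let $k=1+\lfloor m\eta^2\rfloor$. Either $k=1$, or $\eta\ge m^{-1/2}$ and (W2) gives $\lambda_1-\lambda_k=o_P(\eta)$. Apply (14) with $D=2$ and $t=\lambda_k+\theta-2\varepsilon\eta$ to get $\hat p(t)>0$. This $t$ is admissible with probability close to one when $L$ is large. If $v\le N^{-\delta}$, choose $D$ with $m\eta^D<1$ and take $t=\lambda_1+\theta+\varepsilon\eta$ to get $\hat p(t)=0$.

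(b) Combine (14), (W2) and (5), noting that $m\eta^2=o(Nv^{3/2})$. □

The remaining regime is the one in which a few textures carry a fixed share of the total.

**Theorem 3** (Dominant textures)**.** *Under Assumptions 1–3, for all $q_0,\varepsilon>0$ there is $\delta>0$ such that, whenever $q\ge q_0$,*
$$\liminf_{N\to\infty}\mathbb P\big(\hat p(\lambda_++\delta)\ge\delta m\big)\ge1-\varepsilon .$$

*Proof.* We first bound the number of small eigenvalues of $K$. Some $\bar\tau_i$, say $\bar\tau_1$, is at least $q_0$. The symbol $\varphi$ of $C^{1/2}KC^{1/2}$ then satisfies $\varphi\ge q_0m|x_1^HC^{1/2}e|^2$. For $y>0$, let $J=\mathbb 1_{\varphi\le2y}$. Since $T_\varphi\ge2y(I-T_J)$, the fraction of eigenvalues of $T_\varphi$ below $y$ is at most
$$4\langle T_J^2\rangle=4m\iint J(\omega)J(\omega')|e^He'|^2d\omega\,d\omega'.$$
The pair $\sqrt m\,(x_1^HC^{1/2}e,\,x_1^HC^{1/2}e')$ has density at most $\kappa/(1-|e^He'|^2)$, and each marginal has bounded density. Hence
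$$\mathbb E\,J(\omega)J(\omega')\le\kappa\min\Big(y,\frac{y^2}{1-|e^He'|^2}\Big)\le\frac{\kappa y^{4/3}}{(1-|e^He'|^2)^{1/3}}.$$
Moreover $1-|e^He'|^2\ge\min(1,m^2|\omega-\omega'|^2)/\kappa$, with distance measured on the circle. Integrating gives $\mathbb E\langle\mathbb 1_{K<y}\rangle\le\kappa y^{4/3}$, and so $\mathbb E\langle K^{-7/6}\rangle\le\kappa$.

From now on, $\kappa$ may depend on $q_0$ and $\varepsilon$, but not on the parameter $h\in(0,1)$ chosen below. By Lemma 2 and Theorem 1, with probability at least $1-\varepsilon-o(1)$,
$$\langle K^{-7/6}\rangle+\langle K^3\rangle\le\kappa,\quad\langle Z^2\rangle\ge q_0/2,\quad a\le2,\quad1/\kappa\le S\le5 .$$
Put $K_h=K+h$ and $W=S^{1/2}K_h^{-1}S^{1/2}$. Let $\nu_j$ be the spectral measure of $W$ at $u_j$, with mean $\alpha_j$. By Lemma 3(ii), uniformly in $j$,
$$\alpha_j=\lambda_j\langle K_h^{-1}\rangle+o_P(1),\qquad\int\frac{d\nu_j}x=\frac{a+h}{\lambda_j}+o_P(1),\qquad\int\frac{d\nu_j}{x^2}\le\kappa .$$
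The Cauchy-Schwarz inequality gives
$$(a+h)\langle K_h^{-1}\rangle-1=\frac{\langle Z^2K_h^{-1}\rangle}{a+h}\ge\frac{\langle Z^2\rangle^2}{(a+h)\langle Z^2K_h\rangle}\ge\frac1\kappa .$$
Up to $o_P(1)$, the left side equals
$$\int\frac{\alpha_j-x}x\,d\nu_j\le\Big(\alpha_j\int(\alpha_j-x)_+d\nu_j\int\frac{d\nu_j}{x^2}\Big)^{1/2}.$$
Thus $\int(x-\alpha_j)_+d\nu_j=\int(\alpha_j-x)_+d\nu_j\ge4\delta_0$, where $\delta_0>0$ does not depend on $h$. As $\nu_j$ is supported in $[0,5/h]$, it puts mass at least $2\delta_0h/5$ above $\alpha_j+2\delta_0$.

Since $K^{-1}-K_h^{-1}\le h^{1/6}K^{-7/6}$, we have $\langle K^{-1}S\rangle\le\langle K_h^{-1}\rangle+\kappa h^{1/6}+o_P(1)$. By (W2), we can therefore fix $h$ and $\delta_1$ so small that $\alpha_j\ge\lambda_+\langle K^{-1}S\rangle-\delta_0$ for all $j\le\delta_1m$.

Summing $\nu_j$ over these indices shows that $W$ has at least $2\lfloor\delta_1m\rfloor\delta_0h/5$ eigenvalues above $\lambda_+\langle K^{-1}S\rangle+\delta_0$. The same is true of $S^{1/2}K^{-1}S^{1/2}\ge W$. We conclude by (13), because $\langle K^{-1}S\rangle\le\kappa$ and $\hat\Sigma$ lies between $(1\pm N^{-2/5})S$ w.h.p. □

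## III. RESULTS FOR INDEPENDENT TEXTURES

The textures are now i.i.d. copies of a positive variable $\tau$ whose law does not depend on $N$. The results of Section II hold for every deterministic array and along every subsequence. By conditioning, they apply whenever their hypotheses hold in probability.

### A. Behavior of the Largest Eigenvalue

**Theorem 4** (Validity of the Tracy-Widom threshold)**.** *Under Assumptions 1–3 with i.i.d. textures, $(\ell_1-\lambda_+)/\sigma_N$ converges in law to $\mathrm{TW}_2$ if and only if both*
$$\lim_{s\to\infty}s^{3/2}\,\mathbb P(\tau>s)=0 \tag{19}$$
*and*
$$\lim_{n\to\infty}n^{2/3}\sum_{k>n}|\rho_k|^2=0. \tag{20}$$

*Proof.* We first show that the convergence is equivalent to $N^{2/3}v\to0$ in probability. Sufficiency follows from Corollary 1(a) and (W1).

For necessity, note that every deterministic array satisfies
$$\frac{\ell_1-\lambda_+}{\sigma_N}\ge\frac{\lambda_1-\lambda_+}{\sigma_N}+\min\Big(1,\frac\theta{2\sigma_N}\Big)-o_P(1).$$
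Indeed, any subsequence has a further one on which $q\to0$ or $q$ is bounded below, and Corollary 1(a) or Theorem 3 applies there. The bound is thus uniform over arrays and holds for random textures. Suppose that both normalized eigenvalues tend to $\mathrm{TW}_2$. Taking expectations of their arctangents, and using tightness, forces the nonnegative middle term to tend to zero in probability.

*Textures.* Under (19), we have $\mathbb E\tau<\infty$ and $\max_i\tau_i\le N^{2/3}$ w.h.p. Also $N\,\mathbb E[\tau^2;\tau\le N^{2/3}]=o(N^{4/3})$. Hence $q=o_P(N^{-2/3})$.

Conversely, $q=o_P(N^{-2/3})$ implies $\max_i\tau_i/\sum_i\tau_i=o_P(N^{-1/3})$. By O'Brien's theorem [20], this ratio tends to zero in probability only if $\mathbb E[\tau;\tau\le s]$ is slowly varying. Then $\mathbb E\tau^{9/10}<\infty$, so $\sum_i\tau_i=O_P(N^{10/9})$ and $\max_i\tau_i=o_P(N^{7/9})$. This gives $N\,\mathbb P(\tau>N^{7/9})\to0$, and thus $\mathbb E\tau<\infty$. It follows that $\max_i\tau_i=o_P(N^{2/3})$, which implies (19).

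*Bias.* Let $W=C-\mathcal T(C)$. Then $b\asymp\min_{\alpha\in\mathbb R}\langle(W-\alpha C)^2\rangle$. Since $W$ has zero diagonal, $|\alpha|\rho_0\le\langle(W-\alpha C)^2\rangle^{1/2}$. The triangle inequality then gives
$$b\asymp\langle W^2\rangle=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\frac{k^2}{m^2}|\rho_k|^2 .$$
So $b=o(N^{-2/3})$ if and only if $\sum_{1\le k\le n}k^2|\rho_k|^2=o(n^{4/3})$. By summation over dyadic blocks, this condition and (20) are both equivalent to $\sum_{n<k\le2n}|\rho_k|^2=o(n^{-2/3})$. □

Condition (19) is a third-moment tail condition on the amplitude $\sqrt\tau$. Condition (20) holds for the geometric correlations simulated in [4]. It does not follow from Assumption 2: it fails for $\rho_0=10$, $\rho_{\pm2^l}=2^{-l/3}$ ($l\ge0$), with all other coefficients zero.

### B. Number of False Sources for Power-Law Textures

Suppose that $\mathbb P(\tau>s)\sim s^{-\alpha}$. The scale of $\tau$ does not affect $\check\Sigma$, so this covers inverse gamma textures of shape $\alpha$. Let $\mu=\mathbb E\tau$. For $\alpha<2$, let $\mathcal S_\alpha=\sum_{i\ge1}\Gamma_i^{-2/\alpha}$, where the $\Gamma_i$ are the points of a unit-rate Poisson process on $(0,\infty)$. This is a positive $(\alpha/2)$-stable variable. In the limits below, $\chi$ takes its limiting value.

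**Corollary 2** (Phases)**.** *Under Assumptions 1–3 and (20), let the textures be i.i.d. with $\mathbb P(\tau>s)\sim s^{-\alpha}$, and let $t=\lambda_++O(N^{-2/3})$. Then the statements of Table I hold, where $\Rightarrow$ denotes convergence in law.*

**TABLE I.** Noise-only behavior according to the tail index.

| Tail index | Behavior |
|---|---|
| $\alpha>3/2$ | $(\ell_1-\lambda_+)/\sigma_N\Rightarrow\mathrm{TW}_2$ |
| $\alpha=3/2$ | $(\ell_1-\lambda_+)/\sigma_N\Rightarrow\mathrm{TW}_2+\dfrac{2\chi^{2/3}}{3\mu^2}\mathcal S_{3/2}$, with independent terms |
| $1<\alpha<3/2$ | $\dfrac{\hat p(t)}{N^{3/\alpha-2}}\Rightarrow\dfrac{2\chi}{3\pi}\Big(\dfrac{2\mathcal S_\alpha}{3\mu^2}\Big)^{3/2}$ |
| $\alpha=1$ | $\dfrac{\hat p(t)}{N/\log^3N}\Rightarrow\dfrac{2\chi}{3\pi}\Big(\dfrac{2\mathcal S_1}3\Big)^{3/2}$ |
| $0<\alpha<1$ | $\hat p(t)/m$ is bounded away from zero in probability |

*Proof.* The first row is Theorem 4. For $\alpha<2$, we have $N^{-2/\alpha}\sum_i\tau_i^2\Rightarrow\mathcal S_\alpha$ [21]. In probability, $\sum_i\tau_i$ is equivalent to $\mu N$ if $\alpha>1$ and to $N\log N$ if $\alpha=1$. The second row follows from Corollary 1(a), because $S$ is independent of the textures. The next two rows follow from (18). For $\alpha<1$, $q$ converges in law to $\mathcal S_\alpha/(\sum_i\Gamma_i^{-1/\alpha})^2>0$ [21], and Theorem 3 applies. □

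For example, at $\alpha=6/5$ the noise has a finite covariance, yet the number of false sources is of order $\sqrt N$.

The shift can be estimated from the data. By (9), $\max_i|x_i^HCx_i-\rho_0|\to0$ in probability. Therefore
$$\hat\theta=\frac{2\lambda_+}{3\sqrt c}\,\frac{\sum_i\|y_i\|^4}{(\sum_i\|y_i\|^2)^2}$$
equals $\theta+o_P(\eta)$ under (20). In the setting of Corollary 2, Corollary 1(a) then shows that $(\ell_1-\lambda_+-\hat\theta)/\sigma_N\Rightarrow\mathrm{TW}_2$ for all $\alpha\ge3/2$, including the critical value. For $1<\alpha<3/2$ and fixed $\varepsilon>0$, it shows that the threshold $\lambda_++(1+\varepsilon)\hat\theta$ gives no false source w.h.p., while $\lambda_++(1-\varepsilon)\hat\theta$ gives a false alarm w.h.p.

## IV. CONCLUSION AND PERSPECTIVES

Under Assumptions 1–3, whitening by the Toeplitzified SCM passes the textures on to Tyler's estimator in a way that can be computed. When $q\to0$, the edge moves by $\lambda_+(2q/3+b)/\sqrt c$, and (18) counts the resulting false sources once the shift exceeds the Tracy-Widom scale by a power of $N$. When $q$ is bounded below, their number is of order $m$. For i.i.d. textures, the usual Tracy-Widom calibration is valid exactly under (19) and (20).

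These results concern noise-only data and Tyler's weight. We have not treated the detection power in the presence of sources, nor Maronna weights with $\nu>0$, whose spectrum depends on the textures even under ideal whitening. The exact fraction of false sources for $\alpha<1$ also remains to be determined.
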